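\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\Rect}{\mathcal R}

\title{A Zero--One--Infinity Law for the Sensitivity of Generative Dynamics\\ via Rectifiability and Projection Caustics}
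\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler passes through windows in which a small intervention has a large effect on the predicted sample. We determine, for every Borel probability measure on $\R^D$, whether such windows come to an end. Along almost every trajectory of the exact stochastic sampler, the limiting worst-case amplification is $0$, $1$ or $\infty$. It is finite if and only if the sample lands on the rectifiable part of the data and the mass away from its tangent plane has finite entropy across scales. Thus a bound on amplification, however large, forces an integer dimension, a tangent plane and a positive finite density. For Ahlfors regular data we prove that transitions recur exactly when some blow-up of the support has a projection caustic. This confirms a principle proposed by Sakamoto and Sakamoto, without smoothness or nondegeneracy assumptions. Outside this class the principle can fail: amplification may be unbounded although the support is convex and the curvature of the free energy stays bounded.
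\end{abstract}

\section{Introduction}

Diffusion models generate data by running a noising process backwards \citep{ho,song}. The motion is continuous, but its response to an intervention is very uneven. At some noise levels a small displacement is forgotten or merely carried along. At others it is magnified until it changes what is being generated. These sensitive windows are the observable form of a generative phase transition. We ask which property of the data decides whether a trajectory eventually leaves them behind.

Statistical physics describes the first transitions as symmetry breaking and speciation \citep{raya,biroli}, and related critical windows have been established for mixture models \citep{lichen}. Data with structure at many scales can produce a whole cascade of speciations \citep{cascade}, and high-dimensional codebooks force large denoiser Jacobians along trajectories \citep{distfree}. These results exhibit transitions in particular families of distributions. They do not say for which distributions the cascade stops.

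A second body of work starts from the geometry of the support. At low noise the denoiser approaches the nearest-point projection wherever that projection is unique \citep{wan}. Finer asymptotics are known for smooth manifolds \citep{stanczuk}, near their cut loci \citep{alieva}, and for manifolds with corners \citep{brosse}. Our starting point is the paper of Sakamoto and Sakamoto \citep{sakamoto}. They expand the free energy near a \emph{projection caustic}, where finitely many nondegenerate nearest points compete. They propose that caustics are the source of sharp transitions, and that a local probe, the Critical Boundary Detector (CBD), predicts sensitivity to interventions. Their expansion holds at a fixed point as the noise vanishes. A trajectory, however, approaches the support at the same rate as the noise, so it sees the support under ever greater magnification.

We show that sensitivity along the trajectory has an exact geometric description, with no assumption on the data. Bounded sensitivity forces \emph{rectifiability}, the measure-theoretic form of the manifold hypothesis. At a rectifiable point, the only remaining obstruction is an explicit entropy series. The quantitative characterisations of rectifiability in \citep{tolsa,azzamtolsa,dabrowski} ask that deviations from flatness be square summable over scales. Our hypothesis asks only that perturbations are not expanded without bound. It mentions no plane and no dimension, and it allows any amount of contraction.

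The reason is a conservation law. The response of the prediction to a past intervention is a local martingale, so it either converges or becomes unbounded. When it converges, the perturbations that survive span a plane. An identity for the likelihood of the final sample then shows that the data have a density on that plane.

\paragraph{Contributions.}
First, we prove a zero--one--infinity law for the sensitivity and characterise the finite case for every data distribution (Theorem~\ref{thm:main}). Second, for doubling data we show that caustics of blow-ups are what produces arbitrarily sharp transitions with non-vanishing probability (Theorem~\ref{thm:caustic}). For Ahlfors regular data, absence of such caustics, rectifiability, bounded curvature and bounded sensitivity all coincide (Corollary~\ref{cor:AD}). Third, we identify two ways in which this picture fails for general data (Examples~\ref{ex:atoms} and~\ref{ex:silent}). Complete proofs are in the appendices.

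\section{Asymptotic analysis of sensitivity in generative dynamics}

\subsection{Free energy curvature and the response to an intervention}

Let $\mu$ be a Borel probability measure on $\R^D$, let $p_\sigma=\mu*\mathcal N(0,\sigma^2I)$, and let $F_\sigma=-\sigma^2\log p_\sigma$ be the free energy. The posterior, the denoiser and its Jacobian are
\[
\pi_{x,\sigma}(dz)\propto e^{-|x-z|^2/2\sigma^2}\mu(dz),\qquad
m_\sigma(x)=\int z\,d\pi_{x,\sigma},\qquad
A_\sigma(x)=\nabla m_\sigma(x)=\frac{\Cov(\pi_{x,\sigma})}{\sigma^2}.
\]
We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Since $\nabla^2F_\sigma=I-A_\sigma$, a large value of $\|A_\sigma\|$ marks a sharp ridge of the free energy. The detector of \citep{sakamoto} is built from the same matrix: if $\hat v$ is the unit score direction, then
\begin{equation}\label{eq:cbd}
|\nabla F_\sigma|\cdot\mathrm{CBD}=|(I-\hat v\hat v^\top)(I-A_\sigma)|\le\sqrt D\,(1+\|A_\sigma\|).
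\end{equation}

We use the time $s\ge0$ defined by $\sigma_s=e^{-s/2}$. The exact stochastic sampler is
\begin{equation}\label{eq:sde}
dX_s=-\nabla F_{\sigma_s}(X_s)\,ds+\sigma_s\,dW_s,\qquad X_0\sim p_1,
\end{equation}
and $X_s$ converges to a sample $Y\sim\mu$. We abbreviate $m_s=m_{\sigma_s}(X_s)$ and $A_s=A_{\sigma_s}(X_s)$, and write $\PP_y$ for the law given $Y=y$.

Displace the state at time $s$ and keep the noise $W$ fixed. At time $r\ge s$, the derivatives of the state and of the predicted sample with respect to the displacement are $\Phi(r,s)$ and $M(r,s)$, where
\[
\partial_r\Phi(r,s)=(A_r-I)\Phi(r,s),\quad \Phi(s,s)=I,\qquad M(r,s)=A_r\Phi(r,s).
\]
Thus $M(s,s)=A_s$ is the instantaneous response, and $M(r,s)$ for $r>s$ is the downstream response. The \emph{terminal sensitivity} of the trajectory is
\[
\Lambda=\limsup_{s\to\infty}\ \sup_{r\ge s}\|M(r,s)\|.
\]
The event $\Lambda=\infty$ means that windows of arbitrarily large amplification occur at arbitrarily low noise.

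\subsection{The zero--one--infinity law at a generic sample}

\paragraph{Settings: tangent planes and off-tangent entropy.}
For $0\le k\le D$, let $\Rect_k$ be the set of $y$ for which there are $\theta\in(0,\infty)$ and a $k$-dimensional linear subspace $V(y)$ such that
\begin{equation}\label{eq:blow}
\mu_{y,t}:=t^{-k}\mu(y+t\,\cdot)\longrightarrow\theta\,\HH^k|_{V(y)}\quad\text{vaguely as }t\to0 .
\end{equation}
The set $\Rect=\bigcup_k\Rect_k$ is the \emph{rectifiable part} of $\mu$, and $\Rect_0$ is the set of atoms. We write $P_V$ for the orthogonal projection onto $V$. For $y\in\Rect_k$, $\delta\in(0,1)$ and $j\ge0$, put
\[
S_j^\delta(y)=\{z:\ 2^{-j-1}<|z-y|\le2^{-j},\ \dist(z-y,V(y))>\delta|z-y|\},\qquad
\varepsilon_j^\delta(y)=2^{jk}\mu(S_j^\delta(y)).
\]
This is the relative mass lying off the tangent plane at scale $2^{-j}$. With $H(\varepsilon)=\varepsilon\log(e+1/\varepsilon)$ and $H(0)=0$, we say that $y$ has \emph{finite off-tangent entropy} if
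\begin{equation}\label{eq:entropy}
\sum_{j\ge0}H\big(\varepsilon_j^\delta(y)\big)<\infty\qquad\text{for every }\delta\in(0,1).
\end{equation}

\begin{thm}[Zero--one--infinity law]\label{thm:main}
Let $\mu$ be any Borel probability measure on $\R^D$. Almost surely, the following are equivalent.
\begin{itemize}
\item[(a)] $\Lambda<\infty$.
\item[(b)] $Y\in\Rect$ and $Y$ has finite off-tangent entropy.
\item[(c)] $Y\in\Rect$ and $\sup_s\|A_s\|<\infty$.
\item[(d)] $Y\in\Rect$ and $\sup_{r\ge s}\|M(r,s)-P_{V(Y)}\|\to0$ as $s\to\infty$.
\end{itemize}
When these hold, $\Lambda=0$ if $Y$ is an atom and $\Lambda=1$ otherwise. In particular $\Lambda\in\{0,1,\infty\}$ almost surely.
\end{thm}

\begin{proof}[Sketch of a proof]
Under (a) the local martingale $M(\cdot,0)$ converges, and $A_s$ tends to the projection onto the range of its limit. In a frame carried by the flow, the log-likelihood of $Y$ differs from that of a flat $k$-dimensional model by a convergent process. This gives \eqref{eq:blow}, and hence (c). Under (c), an information inequality on Lipschitz graphs shows that $A$ has finite quadratic variation, which gives (d). Finally, off-tangent mass $\varepsilon$ is told apart from the plane only when its distance is about $\sqrt{\log(1/\varepsilon)}$ noise units. It creates a peak of $\|A_s\|$ with probability of order $\varepsilon\log(1/\varepsilon)$, which explains (b). Appendices~\ref{app:forward}--\ref{app:entropy} contain the full proof.
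\end{proof}

\begin{remark}
The series $\sum_j\varepsilon_j^\delta(y)$ converges at $\mu$-almost every $y\in\Rect$, by \eqref{eq:overlap} below. So \eqref{eq:entropy} asks for only a logarithm more than rectifiability provides. Also, since $p_1>0$, the theorem remains true when $X_0$ has any law with a density, such as a Gaussian.
\end{remark}

Call $\mu$ \emph{doubling} if $\mu(B(z,2t))\le C_0\mu(B(z,t))$ for all $z\in\supp\mu$ and $t>0$. Call $\mu$ \emph{stratified} if, near $\mu$-almost every point, it is a finite sum of bounded densities on Lipschitz graphs over closed cubes. The graphs may intersect and may have different dimensions.

\begin{cor}\label{cor:classes}
\begin{itemize}
\item[(i)] If $\mu$ is doubling, then almost surely $\Lambda<\infty$ if and only if $Y\in\Rect$.
\item[(ii)] If $\mu$ is stratified, then $\Lambda\le1$ almost surely.
\item[(iii)] For arbitrary $\mu$, we have $\mu(\Rect)=1$ if and only if there are Borel sets $E$ with $\mu(E)$ arbitrarily close to $1$ such that the sampler of $\mu(\cdot\mid E)$ has $\Lambda<\infty$ almost surely.
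\end{itemize}
\end{cor}

The proof is in Appendix~\ref{app:caustic}. Part (ii) covers the cross and the cusp considered in \citep{sakamoto}.

\begin{ex}[The entropy condition is needed]\label{ex:atoms}
For $a>1$ let $\mu=\frac12\delta_0+c_a\sum_{j\ge2}j^{-1}(\log j)^{-a}\delta_{2^{-j}}$, where $c_a$ normalises the mass. Then $H(\varepsilon_j^\delta(0))\asymp j^{-1}(\log j)^{1-a}$. Trajectories ending at the atom $0$ have $\Lambda=0$ if $a>2$ and $\Lambda=\infty$ if $a\le2$. The support, and hence its caustic, is the same in both cases.
\end{ex}

\section{Projection caustics: from detection to sensitivity}

\subsection{Caustics of blow-ups produce sharp transitions}

The projection caustic $\mathcal C(K)$ of a closed set $K$ consists of the points with more than one nearest point in $K$. A \emph{blow-up} of $K=\supp\mu$ at $y$ is a local Hausdorff limit of $(K-y)/t_i$ with $t_i\to0$.

\begin{thm}[Caustic dichotomy]\label{thm:caustic}
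Let $\mu$ be doubling. For $\mu$-almost every $y$, exactly one of the following holds.
\begin{itemize}
\item[(i)] Some blow-up of $K$ at $y$ has a nonempty projection caustic. Then, $\PP_y$-almost surely, $\sup_s\|A_s\|=\infty$ and
\[
\limsup_{s\to\infty}\|\Phi(s+T,s)\|=\infty\qquad\text{for every }T>0.
\]
\item[(ii)] All blow-ups of $K$ at $y$ are planes of one dimension. Then, for a constant $C$ depending only on $C_0$,
\[
\lim_{s\to\infty}\PP_y\Big(\sup_{s\le r\le s+T}\|A_r\|>C\Big)=0\qquad\text{for every }T>0.
\]
\end{itemize}
\end{thm}

\begin{proof}[Sketch of a proof]
A caustic of a blow-up gives an arbitrarily sharp ridge. At each corresponding scale the trajectory follows this ridge with a fixed probability. If no blow-up has a caustic, all blow-ups are convex, and a convex set cannot acquire a boundary under magnification. See Appendix~\ref{app:caustic}.
\end{proof}

Recall that $\mu$ is \emph{Ahlfors regular} if $\mu(B(z,t))\asymp t^d$ for $z\in K$ and $0<t\le1$, where $d$ need not be an integer.

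\begin{cor}\label{cor:AD}
Let $\mu$ be Ahlfors regular. Almost surely, the following are equivalent:
\begin{itemize}
\item[(1)] no blow-up of $K$ at $Y$ has a projection caustic;
\item[(2)] $Y\in\Rect$;
\item[(3)] $\Lambda\le1$;
\item[(4)] $\sup_s\|A_s\|<\infty$;
\item[(5)] $\sup_{s\le r}\|\Phi(r,s)\|<\infty$.
\end{itemize}
\end{cor}

For such data the geometric, local and downstream notions of a transition agree. In particular, if $d$ is not an integer, almost every trajectory undergoes infinitely many arbitrarily sharp transitions.

\subsection{Sensitivity without a caustic}

\begin{ex}\label{ex:silent}
Let the coordinates of $Y\in[0,1]^D$ be independent, with independent ternary digits of law $(q,1-2q,q)$, where $0<q<\frac12$ and $q\ne\frac13$. This is a classical type of singular doubling measure \citep{kahane}. Its support is convex, so there is no caustic. Doubling gives $\tr A_\sigma(x)\le\sigma^{-2}\int|z-x|^2d\pi_{x,\sigma}\le C$ for $x$ in the cube, and $X_s$ is eventually in the cube. Hence $\|A_s\|$ and the normalised detector \eqref{eq:cbd} stay bounded.

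At interior points doubling rules out \eqref{eq:blow} with $k<D$, and singularity gives $\mu(\Rect_D)=0$. By Theorem~\ref{thm:main}, $\Lambda=\infty$ almost surely. As $A$ is bounded, the amplification $\Phi(r,s)$ of the state is unbounded too. It builds up over long windows, with no large peak to announce it.
\end{ex}

\section{Discussion}

\paragraph{Mechanism and outlook.}
The exact sampler has no intermediate terminal regime. Either late interventions are passed on by an orthogonal projection, or their amplification is unbounded. Caustics explain the second alternative completely when mass is spread evenly over the support. Example~\ref{ex:silent} suggests that a practical diagnostic should track products of Jacobians along the trajectory as well as their instantaneous size.

\paragraph{Limitations and other regimes.}
The results concern the exact score, infinitesimal interventions and vanishing noise in a fixed dimension. They give no rate for the last transition. The martingale structure belongs to the stochastic sampler, and we make no claim about the probability-flow ODE. Finally, $\Lambda$ measures the response of the prediction. We show that $\Lambda=\infty$ comes with unbounded amplification of the state when $A$ is bounded and in case (i) of Theorem~\ref{thm:caustic}, but not in general.

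\section{Conclusion}

For every data distribution, the sensitive windows of a diffusion trajectory come to an end exactly when its sample is a rectifiable point of finite off-tangent entropy. Rectifiability is therefore necessary for stable generation, and for doubling data it is also sufficient.

\begin{thebibliography}{99}\small
\bibitem{alieva} A.~Alieva, G.~Iyer, A.~Novikov, L.~Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.
\bibitem{afp} L.~Ambrosio, N.~Fusco, D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford, 2000.
\bibitem{azzamtolsa} J.~Azzam, X.~Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part II. \emph{Geom. Funct. Anal.} 25, 2015.
\bibitem{biroli} G.~Biroli, T.~Bonnaire, V.~De Bortoli, M.~M\'ezard. Dynamical regimes of diffusion models. \emph{Nat. Commun.} 15, 2024.
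\bibitem{brosse} N.~Brosse, A.~Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.
\bibitem{dabrowski} D.~D\k{a}browski. Sufficient condition for rectifiability involving Wasserstein distance $W_2$. arXiv:1904.11004.
\bibitem{ds} G.~David, S.~Semmes. \emph{Analysis of and on Uniformly Rectifiable Sets}. AMS, 1993.
\bibitem{distfree} Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
\bibitem{dorronsoro} J.~R.~Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 1985.
\bibitem{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{elworthy} K.~D.~Elworthy, X.-M.~Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
\bibitem{cascade} J.~Garnier-Brun, G.~Biroli, M.~M\'ezard, J.-P.~Bouchaud. Generative diffusion in long-range correlated landscapes: speciation cascade and the foam structure of the score. arXiv:2611.02955, 2026.
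\bibitem{gsv} D.~Guo, S.~Shamai, S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{ho} J.~Ho, A.~Jain, P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{kahane} J.-P.~Kahane. Trois notes sur les ensembles parfaits lin\'eaires. \emph{Enseign. Math.} 15, 1969.
\bibitem{lichen} M.~Li, S.~Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. \emph{ICML}, 2024.
\bibitem{mattila} P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge, 1995.
\bibitem{ms} D.~Mikulincer, Y.~Shenfeld. The Brownian transport map. \emph{Probab. Theory Related Fields} 190, 2024.
\bibitem{montanari} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
\bibitem{raya} G.~Raya, L.~Ambrogioni. Spontaneous symmetry breaking in generative diffusion models. \emph{NeurIPS}, 2023.
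\bibitem{ry} D.~Revuz, M.~Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton, 1970.
\bibitem{sakamoto} R.~Sakamoto, K.~Sakamoto. The geometry of phase transitions in generative dynamics via projection caustics. arXiv:2606.13191, 2026.
\bibitem{song} Y.~Song et al. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{stanczuk} J.~Stanczuk, G.~Batzolis, T.~Deveney, C.-B.~Sch\"onlieb. Diffusion models encode the intrinsic dimension of data manifolds. \emph{ICML}, 2024.
\bibitem{tolsa} X.~Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part I. \emph{Calc. Var. PDE} 54, 2015. arXiv:1501.01569.
\bibitem{wan} Z.~Wan, Q.~Wang, G.~Mishne, Y.~Wang. Elucidating flow matching ODE dynamics with respect to data geometries and denoisers. arXiv:2412.18730.
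\end{thebibliography}

\appendix

\section{Additional theoretical details}

\subsection{Stochastic identities}

We realise the sampler as $X_s=Y+\sigma_s\xi_s$, where $\xi$ is independent of $Y$ and is the stationary solution of $d\xi=-\frac12\xi\,ds+dB$. Indeed, $\sigma_s\xi_s$ is a Brownian motion evaluated at time $\sigma_s^2$. This defines $\PP_y$ for every $y$. We use three standard properties of $\xi$. Its tail $\sigma$-field is trivial. Conditionally on any event of positive probability, the law of $\xi_s$ tends to $\gamma=\mathcal N(0,I)$ in total variation. Finally, $\PP(\sup_{[s,s+2]}|\xi|>R)\le Ce^{-cR^2}$.

Let $\F_s$ be the filtration of $X$. The law of $Y$ given $\F_s$ is $\pi_s=\pi_{X_s,\sigma_s}$. Put
\[
u_s=\frac{Y-m_s}{\sigma_s}=\E[\xi_s\mid\F_s]-\xi_s,\qquad
\kappa_s=\E[u_s^{\otimes3}\mid\F_s],\qquad L_s=\log\frac{d\pi_s}{d\mu}(Y).
\]
Then $A_s=\E[u_su_s^\top\mid\F_s]$. Every moment of $u_s$ is bounded uniformly in $s$, so no moment of $\mu$ is needed. The process $dW=dB+u\,ds$ is the $\F$-Brownian motion in \eqref{eq:sde}. In our time variable, the equations of stochastic localization \citep{eldan,montanari} read
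\begin{gather}
d\pi_s(E)=\langle\E[\mathbf 1_E(Y)u\mid\F_s],dW\rangle,\qquad dm=\sigma A\,dW,\qquad du=\tfrac12u\,ds-A\,dW,\label{eq:sl}\\
dA=(A-A^2)\,ds+\kappa\,dW,\qquad dL=\langle u,dB\rangle+\tfrac12|u|^2ds.\label{eq:AL}
\end{gather}
The drifts of $A$ and $\Phi$ cancel in their product, so that
\begin{equation}\label{eq:M}
d_rM(r,s)=(\kappa_r\,dW_r)\,\Phi(r,s),\qquad
\Phi(r,s)=e^{s-r}I+\int_s^re^{t-r}M(t,s)\,dt.
\end{equation}
This is the local martingale behind Bismut-type formulae \citep{elworthy}. The linearised flow was used in \citep{ms} to pass from convexity assumptions on the data to Lipschitz bounds. We write $\Phi_s=\Phi(s,0)$ and $M_s=M(s,0)$, so $M(r,s)=M_r\Phi_s^{-1}$.

The symbol $\simeq$ means equality up to the differential of a continuous local martingale. For instance,
\begin{equation}\label{eq:IA}
d|I-A|^2\simeq\big(|\kappa|^2-2\tr A(I-A)^2\big)\,ds.
\end{equation}
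For a continuous local martingale, being bounded above, converging, and having finite bracket are almost surely the same event \citep[Ch.~V, \S1]{ry}.

\begin{lem}\label{lem:conv}
Suppose $dS\simeq g\,ds$. Almost surely on $\{\sup S<\infty,\ \int_0^\infty g^-<\infty\}$, we have $\int_0^\infty|g|<\infty$ and $S$ has a finite limit.
\end{lem}
\begin{proof}
On this event the local martingale $S-\int g$ is bounded above, so it converges. Hence $\int g^+$ is bounded.
\end{proof}

\paragraph{Moving frames.}
Given a $D\times k$ matrix $e_0$ with orthonormal columns, define
\begin{equation}\label{eq:frame}
\dot e=QAe,\qquad Q=I-ee^\top,\qquad n=(A-I)e.
\end{equation}
The columns of $e_s$ stay orthonormal, and $\dot e=Qn$. Moreover $\Phi_se_0=e_sa_s$, where $\dot a=(e^\top Ae-I)a$ and $a_0=I$. Thus $e_s$ spans the image of the initial plane under the flow. For $k=0$ the frame is empty and $Q=I$.

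\subsection{Rectifiability}

We use the classical tangent-plane criterion \citep[Theorem~2.83]{afp}, combined with the differentiation theorem. The measure $\mu|_{\Rect_k}$ is $k$-rectifiable: it is absolutely continuous with respect to $\HH^k$ and is carried by countably many $k$-dimensional Lipschitz graphs. Their Lipschitz constants can be taken arbitrarily small, and $V(y)$ is almost everywhere their tangent plane. Conversely, any $k$-rectifiable measure $\nu\le\mu$ is carried by $\Rect_k$.

In particular, almost all of $\Rect_k$ is covered by countably many \emph{graph pieces}. By this we mean a compact subset $E$ of a Lipschitz graph, with $\mu(E)>0$, such that the projection of $\mu|_E$ to the base plane has a bounded density. For $k=0$ a graph piece is an atom.

\section{Bounded sensitivity forces a tangent plane}\label{app:forward}

For given $k$, let $b_s$ be the sum of the $D-k$ smallest eigenvalues of $A_s$.

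\begin{prop}\label{prop:forward}
Almost surely on $\{\Lambda<\infty\}$, there is $k$ such that $Y\in\Rect_k$, $A_s\to P_{V(Y)}$ and $\int_0^\infty b_s\,ds<\infty$.
\end{prop}

\begin{proof}
By continuity and the identity $M(r,s)=M(r,t)\Phi(t,s)$, the event $\{\Lambda<\infty\}$ is the union over integers $C$ of
$\Omega=\{\sup_{0\le s\le r}\|M(r,s)\|\le C\}$. Fix $C$.

\emph{Step 1: $A_s$ converges to a projection.}
On $\Omega$ the local martingale $M_s$ has a limit $J$ and finite bracket. By \eqref{eq:M}, $\Phi_s\to J$. Since $A$ is bounded, $A_sJ=M_s+A_s(J-\Phi_s)\to J$. Let $V$ be the range of $J$. Then $A_sP_V\to P_V$.

Put $\Pi=\mathbf 1_\Omega(I-P_V)$ and $\Pi_s=\E[\Pi\mid\F_s]$. Fix $s$, work on $\{\|A_s\|\le C\}$, and stop $M(\cdot,s)$ when its norm first exceeds $C$. The stopped martingale is bounded, so its limit $N$ satisfies $\|N\|\le C$ and $\E[N\mid\F_s]=A_s$. On $\Omega$ we have $N=J\Phi_s^{-1}$, hence $\Pi N=0$ everywhere. Therefore
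\[
|\Pi_sA_s|=\big|\E[(\Pi_s-\Pi)N\mid\F_s]\big|\le C\big(\E[|\Pi|^2\mid\F_s]-|\Pi_s|^2\big)^{1/2}.
\]
Along rational $s\to\infty$, the right side tends to $0$ and $\Pi_s\to\Pi$, almost surely. By continuity, $A_s\to P_V$ on $\Omega$.

\emph{Step 2: three finite integrals.}
Fix $k$ and a coordinate frame $e_0$. Let $\Omega'\subset\Omega$ be the event that $\rank J=k$ and $Je_0$ is injective. Finitely many such events cover $\Omega$. All limits below are on $\Omega'$. There the adapted frame \eqref{eq:frame} satisfies $Q_s\to I-P_V$, and $a_s^{-1}$ is bounded.

The matrix $\Psi=M-\Phi$ satisfies $d\Psi=-\Psi\,ds+dM$. Lemma~\ref{lem:conv} applied to $-|\Psi|^2$ gives $\int|\Psi|^2<\infty$. Since $n=\Psi e_0a^{-1}$, we get $\int|n|^2<\infty$.

Next let $\beta=\tr(QA)$. From \eqref{eq:AL} and \eqref{eq:frame},
\[
d\beta\simeq\big(\beta-|QAQ|^2-3|Qn|^2\big)\,ds.
\]
As $\beta\to0$, eventually $|QAQ|^2\le\beta^2\le\beta/2$. Lemma~\ref{lem:conv} gives $\int\beta<\infty$, and hence $\int b<\infty$.

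The conditional expectation of $|Qu|^2+|n|^2|u|^2$ given $\F_s$ is $\beta+|n|^2\tr A$. Stopping when the integral of the latter reaches a large constant, and taking expectations, we obtain
\begin{equation}\label{eq:three}
\int_0^\infty\big(|n|^2+|Qu|^2+|n|^2|u|^2\big)\,ds<\infty\qquad\text{on }\Omega'.
\end{equation}

\emph{Step 3: the likelihood identity.}
Define an $\F$-adapted process in $\R^k$ by $d\zeta=-\frac12\zeta\,ds-n^\top dW$ and $\zeta_0=0$. Then $d|\zeta|^2\simeq(|n|^2-|\zeta|^2)\,ds$. Lemma~\ref{lem:conv} applied to $-|\zeta|^2$ gives $\int|\zeta|^2<\infty$ and $\zeta\to0$. Put
\[
v=e^\top u,\qquad w=v-\zeta,\qquad f=n^\top Qu.
\]
By \eqref{eq:sl}, $dv=(f+\frac12v)\,ds-(e+n)^\top dW$. Since $e^\top dW=e^\top dB+v\,ds$, it follows that
\begin{equation}\label{eq:w}
dw=(f-\tfrac12w)\,ds-e^\top dB.
\end{equation}
Add the equation for $L$ in \eqref{eq:AL} to It\^o's formula for $\frac12|w|^2$, and use $|v|^2-|w|^2=2\langle v,\zeta\rangle-|\zeta|^2$. This gives
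\[
d\Big(L+\tfrac12|w|^2-\tfrac k2s\Big)
=\langle\zeta,e^\top dW\rangle+\langle Qu,dB\rangle
+\Big(\tfrac12|Qu|^2-\tfrac12|\zeta|^2+\langle w,f\rangle\Big)ds.
\]
The first term is a local martingale for $\F$, and the second for $\F$ enlarged by $Y$. On $\Omega'$ both have finite bracket. The drift is integrable by \eqref{eq:three}, because $|\langle w,f\rangle|\le(|u|+|\zeta|)|n||Qu|$. Hence $L+\frac12|w|^2-\frac k2s$ has a finite limit, which we call $-\Xi$.

\emph{Step 4: the blow-up of $\mu$.}
Fix $y$ with $\PP_y(\Omega')>0$ for which the preceding statements hold $\PP_y$-almost surely. By tail triviality, $P_V=\lim A_s$ is $\PP_y$-almost surely constant. By \eqref{eq:w},
\[
d(w+e^\top\xi)=\big(-\tfrac12(w+e^\top\xi)+f+n^\top Q\xi\big)\,ds.
\]
Here $f$ is integrable on $\Omega'$, and
\[
\Big(\int_0^se^{-(s-r)/2}|n_r||\xi_r|\,dr\Big)^2\le\int_0^se^{-(s-r)/2}|n_r|^2dr\int_0^se^{-(s-r)/2}|\xi_r|^2dr.
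\]
The first factor tends to $0$, and the second has $\PP_y$-mean at most $2D$. Thus $w_s+e_s^\top\xi_s\to0$ in $\PP_y$-probability on $\Omega'$.

Consider the deterministic convex functions
\[
\psi_s(x)=\log\int e^{\langle x,z\rangle-|z|^2/2}\,\mu_{y,\sigma_s}(dz).
\]
Bayes' formula gives $\psi_s(\xi_s)=\frac k2s-L_s$. So $\psi_s(\xi_s)-\frac12|P_V\xi_s|^2\to\Xi$ in probability on $\Omega'$. Choose $c$ in the support of the law of $\Xi$ on $\Omega'$. Conditionally on $\Omega'\cap\{|\Xi-c|<\epsilon\}$, the law of $\xi_s$ tends to $\gamma$ in total variation. As $\epsilon$ is arbitrary, $\psi_s(x)\to c+\frac12|P_Vx|^2$ in $\gamma$-measure.

Every sequence of times thus has a subsequence along which this convergence holds on a dense set, and then everywhere by convexity \citep[Theorem~10.8]{rock}. By the continuity theorem for Laplace transforms, $e^{-|z|^2/2}\mu_{y,\sigma_s}(dz)$ converges weakly to $e^c\mathcal N(0,P_V)$. This is \eqref{eq:blow} with $V(y)=V$ and $\theta=e^c(2\pi)^{-k/2}$.
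\end{proof}

\section{From a tangent plane to bounded sensitivity}

\subsection{A single graph piece}

\begin{prop}\label{prop:graph}
Let $E$ be a graph piece and $\nu=\mu(\cdot\mid E)$. For the sampler of $\nu$, almost surely $A$ is bounded and $\int_0^\infty|\kappa|^2<\infty$.
\end{prop}

\begin{proof}
The case $k=0$ is trivial. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $A$, and put $q=\sum_{i\le k}(\lambda_i-1)^2+\sum_{i>k}\lambda_i^2$. Then
\begin{equation}\label{eq:trace}
\tr(A-A^2)=2b-(\tr A-k)-q.
\end{equation}

We first bound $b$ by an estimate of Dorronsoro type \citep{dorronsoro}. Write $Y=(U,g(U))$, where $g$ is Lipschitz with compact support and $U$ has a bounded density. Let $X'=U+\sigma\xi'$ be the first $k$ coordinates of $X$, and let $g_\sigma=g*\mathcal N(0,\sigma^2I)$. The number $\sigma^2b$ is the least posterior mean square distance to an affine $k$-plane. Using the tangent plane of $g_\sigma$ at $X'$, we get
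\[
\sigma^2\E b\le\E\big|g(U)-g_\sigma(U+\sigma\xi')+\sigma\nabla g_\sigma(U+\sigma\xi')\xi'\big|^2.
\]
For fixed $\xi'$, the expression inside is obtained from $g$ by the Fourier multiplier
\[
1-e^{-\sigma^2|\omega|^2/2}e^{i\sigma\langle\omega,\xi'\rangle}\big(1-i\sigma\langle\omega,\xi'\rangle\big),
\]
whose modulus is at most $C(1+|\xi'|^2)\min(\sigma|\omega|,1)^2$. By Plancherel's theorem,
\[
\E\int_0^\infty b\,ds\le C\int|\hat g(\omega)|^2\int_0^\infty\frac{\min(\sigma|\omega|,1)^4}{\sigma^3}\,d\sigma\,d\omega\le C\|\nabla g\|_{L^2}^2<\infty.
\]

Next, the bounded density gives $\int e^{-|X-z|^2/2\sigma^2}\nu(dz)\le C\sigma^k$, so $\E L_s\ge ks/2-C$. Compact support gives $\E|L_0|<\infty$. Taking expectations in \eqref{eq:AL}, which is the I-MMSE identity \citep{gsv}, yields $\int_0^s\E(\tr A-k)\ge-C$. Also $\int_0^s\E\tr(A-A^2)=\E\tr A_s-\E\tr A_0$ is bounded. Now \eqref{eq:trace} gives $\E\int_0^\infty q<\infty$.

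By \eqref{eq:AL}, $e^{-s}\tr A_s+\int_0^se^{-r}|A_r|^2dr$ is a martingale. Since $|A|^2\le2k+2q$,
\[
\tr A_s=\E\Big[\int_s^\infty e^{s-r}|A_r|^2dr\Bigm|\F_s\Big]\le2k+2\,\E\Big[\int_0^\infty q\,dr\Bigm|\F_s\Big].
\]
By Doob's inequality, $A$ is almost surely bounded. Then $\tr A(I-A)^2\le(1+\|A\|)^2(q+b)$ is almost surely integrable in time. Lemma~\ref{lem:conv} applied to \eqref{eq:IA} gives $\int|\kappa|^2<\infty$.
\end{proof}

\subsection{Restoring the rest of the data}

\begin{prop}\label{prop:local}
Almost surely on $\{Y\in\Rect,\ \sup_s\|A_s\|<\infty\}$, we have $\int_0^\infty|\kappa|^2<\infty$.
\end{prop}

\begin{proof}
Fix a graph piece $E$ and work under $\PP(\cdot\mid Y\in E)$. Under this law $X$ is the sampler of $\nu=\mu(\cdot\mid E)$. Mark the quantities belonging to $\nu$ with a prime, and put
\[
p=\pi_s(E),\qquad \Delta=(m-m')/\sigma,\qquad \Theta=A-A'.
\]
Then $W'$ is a Brownian motion, $dW=dW'-\Delta\,ds$ and $dp=-p\langle\Delta,dW\rangle$. From \eqref{eq:sl} and \eqref{eq:AL},
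\[
d\Delta=(\tfrac12I-A)\Delta\,ds+\Theta\,dW',\qquad
d\Theta=(\Theta-A\Theta-\Theta A'-\kappa\Delta)\,ds+(\kappa-\kappa')\,dW'.
\]
We apply Lemma~\ref{lem:conv} three times, on the event that $A$ is bounded.

First, $d\log p\simeq\frac12|\Delta|^2ds$ and $\log p\le0$. So $\int|\Delta|^2<\infty$ and $\inf p>0$. Jensen's inequality gives $p|\Delta|^2\le\tr A$, so $\Delta$ is bounded.

Second, $d|\Delta|^2\simeq(|\Theta|^2+\langle(I-2A)\Delta,\Delta\rangle)\,ds$. So $\int|\Theta|^2<\infty$.

Third, $\Theta$ is bounded by Proposition~\ref{prop:graph}. The drift of $|\Theta|^2$ is at least $\frac12|\kappa-\kappa'|^2-C(|\Theta|^2+|\kappa'|^2)$, with $C$ random and finite. So $\int|\kappa-\kappa'|^2<\infty$, and hence $\int|\kappa|^2<\infty$.
\end{proof}

\subsection{Uniform convergence of the response}

\begin{prop}\label{prop:uniform}
Almost surely on $\Omega=\{\int_0^\infty|\kappa|^2<\infty\}$, there is a subspace $V$ with $\sup_{r\ge s}\|M(r,s)-P_V\|\to0$.
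\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:conv} to $-|I-A|^2$. On $\Omega$, $A$ is bounded and $\int\tr A(I-A)^2<\infty$. The martingale part of $A$ converges and its drift is bounded, so $A$ is uniformly continuous. Hence $\tr A(I-A)^2\to0$. Some number $k$ of eigenvalues therefore tend to $1$, and the others tend to $0$.

Fix $s$ and $\epsilon<1/100$, and let $\tau$ be the first time $r$ with $\int_s^r|\kappa|^2=\epsilon$. Put $Z=\sup_{s\le r\le\tau}|M(r,s)-A_s|$ on $\{\|A_s\|\le2\}$, and $Z=0$ otherwise. On the former event, \eqref{eq:M} gives $\|\Phi(r,s)\|\le2+Z$ up to time $\tau$. Doob's inequality, applied after a further stopping that makes $Z$ bounded, gives $\E Z^2\le4\epsilon\,\E(2+Z)^2$. Thus $\E Z^2\le40\epsilon$.

Almost every point of $\Omega$ lies in $\{\|A_s\|\le2,\ \tau=\infty\}$ for all large $s$. Hence $J=\lim M_r$ exists on $\Omega$, and $J\Phi_s^{-1}-A_s\to0$ in probability there. So $\rank J\ge k$. As in Step 1 above, $\Phi_s\to J$ and $A_sJ\to J$. It follows that $\rank J=k$ and $A_s\to P_V$, where $V$ is the range of $J$.

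The rest is pathwise. Let $e_0$ span $(\ker J)^\perp$, so that $Q_r\to I-P_V$ and $A_rQ_r\to0$. For a unit vector $\varphi$, write
\[
\Phi(r,s)\varphi=\Phi_rc_r+\varphi_r^\perp,\qquad c_r\in(\ker J)^\perp,\quad e_r^\top\varphi_r^\perp=0.
\]
Then $\Phi\dot c+\dot\varphi^\perp=(A-I)\varphi^\perp$. Pairing with $\varphi^\perp$ gives $|\varphi_r^\perp|\le e^{-(r-s)/2}$ for large $s$. Multiplying by $e^\top$ and using $e^\top\dot\varphi^\perp=-\dot e^\top\varphi^\perp$ gives
\[
|\Phi\dot c|=2|e^\top A\varphi^\perp|=o(1)\,e^{-(r-s)/2}.
\]
On $(\ker J)^\perp$ the maps $\Phi_r$ converge to an injective map. So $c_r-c_s=o(1)$, and $\Phi_rc_r=\Phi_sc_s+o(1)=P_V\varphi+o(1)$, uniformly in $r\ge s$ and $\varphi$. Applying $A_r$ completes the proof.
\end{proof}

Proposition~\ref{prop:forward} proves (a)$\Rightarrow$(c) in Theorem~\ref{thm:main}. Propositions~\ref{prop:local} and~\ref{prop:uniform} prove (c)$\Rightarrow$(d), with $V=V(Y)$ by Proposition~\ref{prop:forward}. The implication (d)$\Rightarrow$(a) is immediate. It remains to prove (b)$\Rightarrow$(c) and (a)$\Rightarrow$(b).

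\section{The off-tangent entropy criterion}\label{app:entropy}

Fix $k$. We may assume $k<D$, since embedding $\R^D$ in $\R^{D+1}$ replaces $A$ and $M$ by $A\oplus0$ and $M\oplus0$ and preserves $\varepsilon_j^\delta$. For $y\in\Rect_k$ write $\mu_j=\mu_{y,2^{-j}}$. By \eqref{eq:blow}, $\mu(B(y,t))\le Ct^k$ for all $t$, and $\mu(B(y,t))\ge ct^k$ for $t\le1$. Constants in estimates at a fixed $y$ may depend on $y$.

\subsection{Flatness with a rate}

\begin{lem}\label{lem:flat}
For $\mu$-almost every $y\in\Rect_k$ there are numbers $\eta_j>0$ with $\sum_j\eta_j^{4k+6}<\infty$, numbers $\theta_j\to\theta$, and linear $k$-planes $V_j\to V(y)$ with the following property. With $\rho_j=\log(1/\eta_j)$, for all large $j$,
\begin{equation}\label{eq:flat}
\Big|\int f\,d\big(\mu_j-\theta_j\HH^k|_{V_j}\big)\Big|\le\eta_j\Lip f\qquad\text{whenever }\supp f\subset B(0,\rho_j).
\end{equation}
\end{lem}

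\begin{proof}
Let
\[
\alpha(t)=t^{-k-1}\inf_{c\ge0,\,P}\ \sup\Big\{\Big|\int f\,d(\mu-c\HH^k|_P)\Big|:\ \Lip f\le1,\ \supp f\subset B(y,t)\Big\},
\]
where $P$ ranges over affine $k$-planes. Tolsa proved that, for every finite Borel measure $\mu$ and $0<k<D$, one has $\int_0^\infty\alpha(t)^2\,dt/t<\infty$ at $\HH^k$-almost every point of every $k$-dimensional Lipschitz graph \citep[Lemma~2.1]{tolsa}. His coefficient dominates the one defined here. As $t^{k+1}\alpha(t)$ is nondecreasing, $\sum_{i\in\mathbb Z}\alpha(2^i)^2<\infty$. For $k=0$ the same follows from $\alpha(t)\le t^{-1}\int_{B(y,t)}|z-y|\,d\mu$.

Hence $a_j=2^{-j}+\sum_{i\ge0}2^{-i}\alpha(2^{i-j})$ is square summable. Let $\rho$ be a power of two between $\log(1/a_j)$ and $2\log(1/a_j)$. Then $\alpha(\rho2^{-j})\le\rho a_j$. So there are $\theta_j$ and an affine plane $P_j$ such that, for $f$ supported in $B(0,\rho)$ and large $j$,
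\[
\Big|\int f\,d(\mu_j-\theta_j\HH^k|_{P_j})\Big|\le2\rho^{k+2}a_j\Lip f\le a_j^{1/2}\Lip f.
\]
With $h=\min(\dist(0,P_j),1)$, the test function $(h-|\cdot|)_+$ gives $ch^{k+1}\le a_j^{1/2}$. Let $V_j$ be the linear plane parallel to $P_j$. By \eqref{eq:blow}, $\theta_j\to\theta$ and $V_j\to V(y)$. Replacing $P_j$ by $V_j$ costs at most $C\rho^kh\Lip f$. We may therefore take $\eta_j=a_j^{1/(2k+3)}$.
\end{proof}

\subsection{Finite entropy bounds the curvature: (b) implies (c)}

Choose $C_1=C_1(D)$ so that $\PP(\sup_{[s,s+2]}|\xi|>C_1\sqrt\rho)\le Ce^{-(4k+6)\rho}$ for all $\rho>0$, with $C_1\ge1$. Put $\delta_0=1/(32C_1^2)$ and $\delta=\delta_0/40$.

Almost all points of $\Rect_k$ satisfying \eqref{eq:entropy} are covered by countably many compact sets $E'$ of the following kind. There are a Borel set $E\supset E'$ and constants $c,C>0$ such that, for $y,y'\in E$,
\[
\|P_{V(y)}-P_{V(y')}\|\le\delta/4,\qquad \sum_jH\big(\varepsilon_j^{\delta/4}(y)\big)\le C,
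\]
and such that $\mu(E\cap B(y,t))\ge ct^k$ for $y\in E'$ and $t\le1$. The last property comes from the differentiation theorem. Fix such a pair. Let $d(z)=\dist(z,E')$, and let $\mathcal T$ be the set of $z$ for which some $y\in E'$ satisfies
\[
0<|z-y|<\tfrac12,\qquad d(z)>\delta|z-y|,\qquad \dist(z-y,V(y))>\delta|z-y|.
\]
Define
\[
\ell(z)=\mathbf 1_{\mathcal T}(z)\log\Big(e+\frac{d(z)^k}{\mu(B(z,\delta d(z)))}\Big).
\]

\emph{Step 1: $\ell$ is $\mu$-integrable.}
Let $z\in\mathcal T$, with $y$ as above. Every $y'\in E$ with $|y'-y|\le\delta|z-y|/4$ has $z\in S_j^{\delta/4}(y')$ for some $j$ with $2^{-j}\asymp d(z)$. These $y'$ have total mass at least $c\,d(z)^k$. By Fubini's theorem,
\[
\int\ell\,d\mu\le C\int_E\sum_j2^{jk}\int_{S_j^{\delta/4}(y')}\log\Big(e+\frac{C2^{-jk}}{\mu(B(z,c2^{-j}))}\Big)\,\mu(dz)\,\mu(dy').
\]
Covering $S=S_j^{\delta/4}(y')$ by boundedly many balls of radius $c2^{-j-1}$ gives $\int_S\mu(B(z,c2^{-j}))^{-1}\mu(dz)\le C$. By Jensen's inequality, the $j$th term is at most $CH(\varepsilon_j^{\delta/4}(y'))$. So $\int\ell\,d\mu<\infty$. Consequently $\int\ell\,d\pi_s=\E[\ell(Y)\mid\F_s]$ is almost surely bounded in $s$.

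\emph{Step 2: this martingale dominates $A$.}
Fix $y\in E'$ satisfying Lemma~\ref{lem:flat}, and put $R=C_1\sqrt{\rho_j}$. By the Borel--Cantelli lemma, $\PP_y$-almost surely and for all large $j$, we have $|\xi_s|\le R$ whenever $\varsigma:=2^j\sigma_s\in[\frac12,1]$. Use coordinates centred at $y$ with unit $2^{-j}$. The state is a point $x$ with $|x|\le R$. Let $x_0=P_{V_j}x$ and $z^\perp=z-P_{V_j}z$. The posterior is proportional to $\omega\,d\mu_j$, where
\[
\omega(z)=\exp\frac{2\langle x-x_0,z^\perp\rangle-|z-x_0|^2}{2\varsigma^2}.
\]
We bound its second moment about $x_0$ in three regions.

If $|z|>10R$, then $\omega\le e^{-|z-x_0|^2/4}$. This region contributes $o(1)$ to $\int|z-x_0|^2\omega\,d\mu_j$.

Next let $0\le\chi\le1$ be a $1$-Lipschitz cutoff equal to $1$ on $\{|z|\le10R,\ |z^\perp|\le\delta_0R\}$ and supported in $\{|z|\le11R,\ |z^\perp|\le2\delta_0R\}$. On its support, $\omega\le e^{8\delta_0R^2}=\eta_j^{-1/4}$. So for large $j$, the functions $\chi\omega$ and $|z-x_0|^2\chi\omega$ have Lipschitz constant at most $\eta_j^{-1/2}$. By \eqref{eq:flat}, their integrals are within $\eta_j^{1/2}$ of the corresponding Gaussian integrals over $V_j$. Thus $\int\omega\,d\mu_j\ge c$ and $\int|z-x_0|^2\chi\omega\,d\mu_j\le C$.

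The remaining region is $O=\{|z|\le10R,\ |z^\perp|>\delta_0R\}$, where $|z-x_0|^2\le C\rho_j$. We claim that $\ell\ge\rho_j$ on $O$ for large $j$. Points of $E'$ in $B(0,21R)$ lie within distance $1$ of $V_j$. Otherwise a unit bump at such a point would contradict \eqref{eq:flat} and the lower mass bound on $E'$. So each $z\in O$ has distance between $\delta_0R-1$ and $10R$ from $E'$. Since also $V_j\to V(y)$, we get $O\subset\mathcal T$. The ball in the definition of $\ell$ has radius at most $\delta_0R/4$, and its unit neighbourhood misses $V_j$. By \eqref{eq:flat}, its $\mu_j$-mass is at most $\eta_j$. In the original units this gives $\mu(B(z,\delta d(z)))\le\eta_j2^{-jk}\le\eta_jd(z)^k$, proving the claim.

Together, the three estimates give $\tr A_s\le C+C\int\ell\,d\pi_s$ for all large $s$. By Step 1, $A$ is almost surely bounded on $\{Y\in E'\}$. \qed

\subsection{Bounded sensitivity bounds the entropy: (a) implies (b)}

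By tail triviality, $\PP_y(\Lambda<\infty)$ is $0$ or $1$. Let $G$ be the set of $y\in\Rect_k$ where it is $1$, and fix $\delta\in(0,1)$. By Proposition~\ref{prop:forward} and rectifiability, almost all of $G$ is covered by countably many Borel sets $E$ such that, for some constant $C_2$ and all $y,y'\in E$, $t>0$,
\[
\PP_y\Big(\int_0^\infty b\le C_2\Big)\ge\tfrac12,\qquad \mu(B(y,t))\le C_2t^k,\qquad
\dist(y'-y,V(y))\le\tfrac\delta4|y'-y|.
\]
If $y\in E$ and $z\in S_j^\delta(y)$, the last condition gives $\delta2^{-j-2}\le\dist(z,E)\le2^{-j}$. So only boundedly many $j$ can occur for a given $z$. With the second condition, this gives
\begin{equation}\label{eq:overlap}
\sum_j2^{jk}\mu\{y\in E:\ z\in S_j^\delta(y)\}\le C\qquad\text{for every }z.
\end{equation}
Only the last two conditions were used here, and sets satisfying them cover almost all of $\Rect_k$.

Let $\tilde Q_s$ be a measurable choice of projection onto eigenvectors of the $D-k$ smallest eigenvalues of $A_s$. Let $\tau$ be the first time with $\int_0^\tau b=C_2+1$, and put
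\[
\mathcal I(z)=\E_z\int_0^\tau|\tilde Q_su_s|^2ds.
\]
Since $\E[|\tilde Qu|^2\mid\F_s]=b$, we have $\int\mathcal I\,d\mu\le C_2+1$. By \eqref{eq:overlap} and Fubini's theorem,
\begin{equation}\label{eq:sumI}
\sum_j2^{jk}\int_{S_j^\delta(y)}\mathcal I\,d\mu<\infty\qquad\text{for $\mu$-almost every }y\in E.
\end{equation}

Fix such a $y$ satisfying Lemma~\ref{lem:flat}. We claim that $\mathcal I\ge c\rho_j$ on $S_j^\delta(y)$ for large $j$. Take $z\in S_j^\delta(y)$, put $R=\frac13\sqrt{\rho_j}$, and define $s_1<s_2$ by $\sigma_{s_1}=4\cdot2^{-j}$ and $\sigma_{s_2}=2^{-j}/R$. The state $X_{s_1}$ is sufficient for $Y$ on $\F_{s_1}$. So $\PP_z$ and $\PP_y$ differ there by at most $|z-y|/(\sqrt{2\pi}\sigma_{s_1})\le\frac1{10}$ in total variation. Also $s_2-s_1=2\log(4R)$. Hence, for large $j$, with $\PP_z$-probability at least $\frac14$,
\[
\int_0^{s_1}b\le C_2\qquad\text{and}\qquad\sup_{[s_1,s_2]}|\xi|\le R.
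\]
On this event $|X_s-y|\le2R\sigma_s$ throughout $[s_1,s_2]$.

For such a state, apply \eqref{eq:flat} to the Gaussian weight times a monomial of degree at most two, cut off between radii $\rho_j/2$ and $\rho_j$. The discarded tails are $O(e^{-c\rho_j^2})$, and the error is at most $R^C\eta_j$. The normalising constant of the flat posterior is at least $cR^{-k}e^{-2R^2}=cR^{-k}\eta_j^{2/9}$. Therefore, for large $j$ and $s\in[s_1,s_2]$,
\[
\|A_s-P_{V_j}\|+\sigma_s^{-1}\big|m_s-y-P_{V_j}(X_s-y)\big|\le\eta_j^{1/2}.
\]
In particular $\int_{s_1}^{s_2}b<1$, so $\tau>s_2$. Moreover $\|\tilde Q_s-(I-P_{V_j})\|\le C\eta_j^{1/2}$ and $|u_s|\le CR$. Since $\dist(z-y,V_j)\ge\delta2^{-j-2}$, we obtain $|\tilde Q_su_s|\ge c\delta R$ on $[s_2-1,s_2]$. This proves the claim.

Write $\varepsilon_j=\varepsilon_j^\delta(y)$. The claim and \eqref{eq:sumI} give $\sum_j\varepsilon_j\rho_j<\infty$. If $\varepsilon_j\ge\eta_j^{8k+12}$, then $H(\varepsilon_j)\le C\varepsilon_j\rho_j$. Otherwise $H(\varepsilon_j)\le C\varepsilon_j^{1/2}\le C\eta_j^{4k+6}$. Both bounds are summable. Taking a sequence $\delta\to0$ proves \eqref{eq:entropy} and completes the proof of Theorem~\ref{thm:main}. \qed

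\section{Blow-ups and projection caustics}\label{app:caustic}

\subsection{Proof of Corollary~\ref{cor:classes}}

(i) Let $y\in\Rect_k$. If $\supp\mu$ meets $S_j^\delta(y)$ at $z$, doubling gives $\mu(B(z,\delta2^{-j-2}))\ge c2^{-jk}$. This ball has distance at least $\delta2^{-j-2}$ from $y+V(y)$. By \eqref{eq:blow}, this happens for only finitely many $j$. So \eqref{eq:entropy} holds.

(ii) We have $\mu(\Rect)=1$, and \eqref{eq:entropy} is a local condition. Take a typical point $y$ of a $k$-dimensional summand. The sum of $\HH^k$ over all the $k$-dimensional graphs is doubling. By the argument in (i), these graphs miss $S_j^\delta(y)$ for large $j$. The lower-dimensional graphs are compact and $\HH^k$-null, so they miss a neighbourhood of $y$. The higher-dimensional graphs contribute $O(2^{-j})$ to $\varepsilon_j^\delta(y)$.

(iii) If $\mu(\Rect)=1$, take for $E$ a finite union of graph pieces and apply (ii). Conversely, if $\Lambda<\infty$ almost surely for $\mu(\cdot\mid E)$, then $\mu|_E$ is a sum of rectifiable measures by Theorem~\ref{thm:main}. Hence $\mu(E\setminus\Rect)=0$. \qed

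\subsection{Proof of Theorem~\ref{thm:caustic}}

By doubling, every sequence $t_i\to0$ has a subsequence along which $\mu(y+t_i\,\cdot)/\mu(B(y,t_i))$ converges to a doubling measure $\mu_\infty$, and $(K-y)/t_i$ converges to $K_\infty=\supp\mu_\infty$. These measures have uniform polynomial growth. So $A_{t_i\sigma}(y+t_ix)$ converges, locally uniformly in $(x,\sigma)$, to the Jacobian $A^\infty_\sigma(x)$ of the denoiser $m_\sigma^\infty$ of $\mu_\infty$. Under $\PP_y$, the process $(X_{s+2\log(1/t_i)}-y)/t_i$ has the law of $\sigma_s\xi_s$ for every $i$.

\paragraph{A blow-up has a caustic.}
Let $x$ have distinct nearest points $y_1,y_2\in K_\infty$, and fix $\epsilon\in(0,1)$. For $l=1,2$, the point $x_l=x+\epsilon(y_l-x)$ has the unique nearest point $y_l$. Hence $m_\sigma^\infty(x_l)\to y_l$ as $\sigma\to0$. Since $x_2-x_1=\epsilon(y_2-y_1)$, the mean value theorem gives, for every small $\sigma$, a point of $[x_1,x_2]$ where $\tr A^\infty_\sigma>1/(2\epsilon)$.

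Take $s_0$ large. By continuity and compactness, such points can be chosen piecewise constant in $s\in[s_0,s_0+T]$. Joining the pieces over short intervals, and using $A^\infty\succeq0$, gives a continuous path along which $\int\tr A^\infty>T/(4\epsilon)$. The process $\sigma_s\xi_s$ stays in any given tube around this path with positive probability. It follows that
\[
\limsup_{s\to\infty}\int_s^{s+T}\tr A_r\,dr\ge\frac T{4\epsilon}
\]
with positive $\PP_y$-probability, and hence with probability one. Now let $\epsilon\to0$ and use $\det\Phi(s+T,s)=\exp\int_s^{s+T}(\tr A_r-D)\,dr$. It suffices to consider rational $T$, since $\tr A\ge0$. This proves (i).

\paragraph{No blow-up has a caustic.}
A closed subset of $\R^D$ with unique nearest points is convex, by the Bunt--Motzkin theorem. So all blow-ups at $y$ are convex. This is a pointwise relative of the local convexity condition of David and Semmes \citep{ds}. Let $k$ be their largest dimension. If $k=0$ they all equal $\{0\}$, so suppose $k\ge1$.

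At $\mu$-almost every $y$, the tangent measures of a tangent measure, taken at any point of its support, are again tangent measures at $y$. This is a theorem of Preiss \citep[Theorem~14.16]{mattila}. Applying it at a relative interior point of a $k$-dimensional blow-up shows that some blow-up is a $k$-plane.

For a closed set $Z\ni0$, let
\[
h_Z(t)=\frac1t\inf_V\ \sup_{v\in V,\ |v|\le t}\dist(v,Z),
\]
with $V$ ranging over linear $k$-planes. This is continuous in $t$ and under local Hausdorff convergence of $Z$, and $t\,h_Z(t)$ is nondecreasing.

Suppose $Z$ is convex, has dimension at most $k$, and is not a $k$-plane. Then $Z\subset\{z\in V_0:\langle z,\nu\rangle\le c\}$ for some linear $k$-plane $V_0$, unit vector $\nu\in V_0$ and $c\ge0$. Every $V$ contains a unit vector whose projection to $V_0$ is a nonnegative multiple of $\nu$. So $h_Z(t)\ge1-c/t$.

Let $h=h_{K-y}$. There are $t_i'\to0$ with $h(t_i')\to0$. Suppose that $0<\eta<\limsup_{t\to0}h(t)$, so in particular $\eta<1$. Let $t_i$ be the largest $t<t_i'$ with $h(t)=\eta$. Then $t_i'/t_i\ge\eta/h(t_i')\to\infty$. A blow-up $Z$ along $t_i$ has $h_Z(1)=\eta$, so it is not a $k$-plane. It also has $h_Z\le\eta$ on $[1,\infty)$, which contradicts the previous paragraph. Hence $h(t)\to0$, and every blow-up is a $k$-plane.

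If $K_\infty$ is a plane, the posterior at $x$ equals the posterior at the projection of $x$, which lies in the support. Doubling then gives $\tr A^\infty_\sigma(x)\le C(C_0)$ for all $x$ and $\sigma$. The locally uniform convergence above, applied along subsequences, proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:AD}}

An Ahlfors regular probability measure is doubling and comparable to $\HH^d|_K$. By Theorem~\ref{thm:caustic}, at almost every point satisfying (1) all blow-ups are $k$-planes, which forces $d=k$. So at each small scale $K$ lies close to a $k$-plane and carries a definite mass near each point of that plane. By the differentiation theorem, the same holds almost everywhere for the set of points satisfying (1). This property is weak linear approximability, and the Marstrand--Mattila criterion states that a set of finite $\HH^k$-measure which has it is $k$-rectifiable \citep[Theorem~16.2]{mattila}. The cases $k=0$ and $k=D$ are immediate. Thus (1) implies (2).

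Corollary~\ref{cor:classes}(i) and Theorem~\ref{thm:main} give (2)$\Rightarrow$(3). Condition (3) implies (4), and it implies (5) by \eqref{eq:M}. Each of (4) and (5) implies (1) by Theorem~\ref{thm:caustic}(i). \qed

\end{document}
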